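# A Short Proof of Structural Identifiability for Bow-Free Graphs under Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear structural equation models with correlated Gaussian errors describe both direct effects and latent confounding. Anonymous (2026) states that the mixed graph of such a model is identifiable if it is bow-free and a residual faithfulness assumption holds. We prove this theorem by one short induction that compares two representations of a distribution. They share a sink, and after the other equations have been matched, their errors at the sink differ by a linear form in the remaining errors. The last nonzero coefficient of this form would produce a bow or a linear edge. The proof needs no auxiliary lemma and no derivatives, and it also identifies the parameters. It uses only a small part of the faithfulness assumption. This matters because the assumption, read literally, can hold for only one bow-free graph on each node set, whereas our result applies to all of them.

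## 1 Introduction

When common causes are unobserved, the causal structure of the observed variables is usually described by an acyclic directed mixed graph (ADMG). Conditional independence determines such a graph only up to Markov equivalence, so exact recovery requires restrictions on the model. A common one is bow-freeness, which forbids a direct effect and confounding between the same two variables. Wang & Drton (2023) recover bow-free graphs in linear models with non-Gaussian errors. Li et al. (2024) treat non-linear models with correlated Gaussian errors, assuming sublinear growth of the structural functions.

Another line of work studies regression residuals. Maeda & Shimizu (2021) assume that residuals containing a common noise term are dependent, and classify pairs of nodes by three lemmas that quantify over regression functions. Ashman et al. (2023) and Pham et al. (2026) build on this scheme. Anonymous (2026, Theorem 3.1) uses it for the theorem considered here: bow-free graphs are identifiable in non-linear models with correlated Gaussian errors, with no growth condition. That argument is the only earlier one we know for this theorem. It passes through five lemmas. The first solves a functional equation of Cauchy type, the second asserts that no non-linear regression removes a variable's own error, and the other three characterize the edge types.

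Identifiability, however, concerns only two systems of equations at a time, and we compare these directly. Our two tools are familiar. Removing sinks one at a time is standard for additive noise models (Peters et al., 2014; Rolland et al., 2022). Regressing one Gaussian error on others is used by Drton et al. (2009) and in the deconfounding adjustment of Li et al. (2024). What we add is the observation that faithfulness turns a disagreement about the sink, or about its equation, into a bow.

**Contributions.**

- We give a self-contained proof of the identifiability theorem that uses none of the five lemmas.
- The proof establishes a stronger statement. Non-linearity is needed for only one of the two representations, and bow-freeness and a weak form of faithfulness only for the other. The functions need only be continuous, and they are identified together with the error covariance.
- We show that the original faithfulness assumption is degenerate as written, and that faithfulness cannot simply be dropped. Our induction does not exploit the degeneracy.

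**Outline.** Section 2 defines the models and Section 3 states the results. Appendix A contains two examples. Appendix B contains the proofs and does not depend on Appendix A.

## 2 Background

### 2.1 Bow-free graphs

An ADMG $G=(V,D,B)$ has nodes $V=\{1,\dots,d\}$, a set $D$ of directed edges $i\to j$ containing no directed cycle, and a set $B$ of bidirected edges $i\leftrightarrow j$ between distinct nodes. We write $\mathrm{pa}(i)=\{k: k\to i\in D\}$. A *sink* is a node with no outgoing directed edge. A *bow* is a pair of edges $i\to j$ and $i\leftrightarrow j$, and $G$ is *bow-free* if it has none.

### 2.2 Structural equation models with correlated errors

For a function $\psi$ on $\mathbb R^d$, let $\mathrm{Dep}(\psi)$ be the set of $k$ such that changing the $k$-th argument alone can change the value of $\psi$. The subscript $-k$ deletes the $k$-th coordinate of a vector.

**Definition 2.1.** Let $\mathbf X\sim\mathbb P$ be a random vector in $\mathbb R^d$. A *representation* of $\mathbb P$ is a triple $(G,f,\Sigma)$, where $G$ is an ADMG and

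1. $f:\mathbb R^d\to\mathbb R^d$ is continuous, with $\mathrm{Dep}(f_i)=\mathrm{pa}(i)$ for all $i$;
2. $\Sigma=(\sigma_{ij})$ is positive definite, and for $i\ne j$ we have $\sigma_{ij}\neq0$ exactly when $i\leftrightarrow j\in B$;
3. the *residual map* $r(x)=x-f(x)$ satisfies $\boldsymbol\varepsilon:=r(\mathbf X)\sim\mathcal N(0,\Sigma)$.

This is the model $X_i=f_i(\mathbf X_{\mathrm{pa}(i)})+\varepsilon_i$ of Anonymous (2026, Section 2.2), without its smoothness and integrability requirements. The pair $(f,\Sigma)$ determines $G$. Solving the equations in a topological order shows that $r$ is a homeomorphism of $\mathbb R^d$, so $\mathbb P$ has full support. Objects belonging to a second representation carry primes.

## 3 Identifiability

We first recall the hypothesis of the theorem. Let $\mathcal H(\mathbb P)$ consist of all pairs $(h,\Lambda)$ in which $\Lambda=(\lambda_{kl})$ is positive definite and $h$ is a homeomorphism of $\mathbb R^d$ carrying $\mathcal N(0,\Lambda)$ to $\mathbb P$.

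**Assumption 3.1** (Anonymous, 2026, Definition 3.1 and Assumption 3.1)**.** The representation $(G,f,\Sigma)$ has the following two properties.

- **(N)** In each of its arguments, each $f_i$ is constant or not affine.
- **(RF)** For all $i\neq j$ and all $(h,\Lambda)\in\mathcal H(\mathbb P)$, if $\lambda_{kl}\ne0$ for some $k\in\mathrm{Dep}(r_i\circ h)$ and $l\in\mathrm{Dep}(r_j\circ h)$, then $r_i(\mathbf X)$ and $r_j(\mathbf X)$ are dependent.

The set of distributions having such a representation with graph $G$ is denoted by $\tilde{\mathcal M}(G)$.

**Theorem 3.1** (Structural identifiability)**.** *If $G$ and $G'$ are bow-free and $\mathbb P\in\tilde{\mathcal M}(G)\cap\tilde{\mathcal M}(G')$, then $G=G'$.*

From (N) we use only that no $f_i$ has the form $c\,x_k+\psi(x_{-k})$ with a constant $c\neq0$. From (RF) we use only the case $k=l$, for a single map $h$. This is the shared-noise condition of Maeda & Shimizu (2021, Assumption 2), phrased through functional dependence and restricted to one competing model.

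**Definition 3.1.** Let $(G,f,\Sigma)$ and $(G',f',\Sigma')$ represent the same distribution. Put $\phi=r'\circ r^{-1}$, so that $\boldsymbol\varepsilon'=\phi(\boldsymbol\varepsilon)$. The second representation is *faithful to* the first if, for all $i\ne j$,

$$
\mathrm{Dep}(\phi_i)\cap\mathrm{Dep}(\phi_j)\neq\emptyset\quad\Longrightarrow\quad i\leftrightarrow j\in B'. \tag{1}
$$

In words, two errors of the second model are correlated whenever both involve the same error of the first. Every representation is faithful to itself, since then $\phi$ is the identity.

**Example 3.1.** Let $X_1=\varepsilon_1$ and $X_2=X_1+\varepsilon_2$ with independent standard normal errors. A second representation has $f'=0$ and the single edge $1\leftrightarrow2$. Here $\phi(e)=(e_1,e_1+e_2)$, so the second representation is faithful to the first.

The next theorem shows that such ambiguity requires a linear edge. It implies Theorem 3.1 at once.

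**Theorem 3.2** (Comparison of representations)**.** *Let $(G,f,\Sigma)$ be a representation of $\mathbb P$ satisfying (N). Let $(G',f',\Sigma')$ be a representation of $\mathbb P$ that is faithful to it, with $G'$ bow-free. Then $(G',f',\Sigma')=(G,f,\Sigma)$.*

The weaker hypothesis is important, because $\mathcal H(\mathbb P)$ contains every invertible linear reparametrization of the noise.

**Proposition 3.1.** *A representation satisfies (RF) if and only if all entries of $\Sigma$ are nonzero. Hence, for bow-free $G$, the set $\tilde{\mathcal M}(G)$ is empty unless $G$ has all bidirected edges and no directed edges.*

The proposition remains true if bidirected edges are allowed to carry zero covariance. Allowing this in Definition 2.1 would therefore not change $\tilde{\mathcal M}(G)$.

Proposition 3.1 already implies the literal Theorem 3.1, but for a reason that was evidently not intended. Theorem 3.2 supplies the intended content. It applies to every non-linear model on every bow-free graph, and it covers two natural ways of repairing (RF):

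- One may restrict $(h,\Lambda)$ to the pairs $(r^{-1},\Sigma)$ arising from non-linear bow-free representations of $\mathbb P$. These are the only pairs used in the three case lemmas of Anonymous (2026).
- One may require faithfulness of candidate models only relative to the errors that generated the data, as in Maeda & Shimizu (2021) and in Example 3.1 of Anonymous (2026).

Each version implies (1), so the same proof applies.

## 4 Conclusion

Structural identifiability of bow-free graphs follows from removing a common sink and regressing its error on the others. The same argument identifies the structural functions and the error covariance. We make no claim that faithfulness holds generically. Since it cannot be omitted (Example A.1), it would be useful to characterize the bow-free graphs for which non-linearity alone suffices.

## A Examples

In both examples, $Z_1,\dots,Z_4$ are independent standard normal variables.

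**Example A.1** (Faithfulness cannot be dropped)**.** Let $\boldsymbol\varepsilon=(Z_1,\,Z_2,\,Z_1+Z_2+Z_3,\,Z_1-Z_3+Z_4)$ and

$$
X_1=\varepsilon_1,\qquad X_2=X_1^2+\varepsilon_2,\qquad X_3=\varepsilon_3,\qquad X_4=X_2^2+X_3^2+\varepsilon_4.
$$

The edges are $1\to2$, $2\to4$, $3\to4$, $1\leftrightarrow3$, $2\leftrightarrow3$ and $1\leftrightarrow4$. Since $Z_1-Z_3=2X_1-X_1^2+X_2-X_3$, the last equation can also be written as

$$
X_4=(2X_1-X_1^2)+(X_2^2+X_2)+(X_3^2-X_3)+Z_4.
$$

This gives a second representation, in which $1\to4$ replaces $1\leftrightarrow4$. Both are bow-free and satisfy (N). Condition (1) fails, because $\phi_2(e)=e_2$ and $\phi_4(e)=e_4-2e_1-e_2+e_3$ share $e_2$ although $2\leftrightarrow4$ is absent.

**Example A.2** (A non-linear regression can remove a variable's own error)**.** Let

$$
X_1=Z_1,\qquad X_2=X_1^2+Z_2,\qquad X_3=X_1^2+X_1+Z_3,\qquad X_4=X_2^2+X_3^2+Z_4.
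$$

The function $g(x_2,x_3,x_4)=x_3-x_2+(x_4-x_2^2-x_3^2)^2$ is non-linear in every argument. Yet $X_1-g(\mathbf X_{-1})=Z_2-Z_3-Z_4^2$ does not involve $Z_1$. Thus the conclusion of Lemma B.3 in Anonymous (2026), on which the three case lemmas rest, does not follow from non-linearity alone. The proof below needs no statement of this kind.

## B Proofs

**Theorem 3.2** (restated)**.** *If $(G,f,\Sigma)$ satisfies (N), then every bow-free representation $(G',f',\Sigma')$ of the same distribution that is faithful to it equals it.*

*Proof.* It suffices to show $r=r'$, since $r$ determines $f$, the matrix $\Sigma=\mathrm{Cov}[r(\mathbf X)]$, and hence $G$. We use induction on $d$. For $d=1$, both $f_1$ and $f_1'$ are the constant $\mathbb E[X_1]$. For $d\ge2$, number the nodes in a topological order of $G$, so that $f_i$ depends only on $x_1,\dots,x_{i-1}$.

*Step 1: the sink is shared.* Changing $x_d$ changes only the last coordinate of $r(x)$. Since $r'_j=\phi_j\circ r$, it follows that $d\in\mathrm{Dep}(r'_j)$ implies $d\in\mathrm{Dep}(\phi_j)$. If $G'$ had an edge $d\to j$, both $r'_d$ and $r'_j$ would depend on $x_d$, and (1) would give $d\leftrightarrow j\in B'$, forming a bow. So $d$ is a sink of both graphs.

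Deleting $d$ therefore leaves two representations of the law of $\mathbf X_{-d}$, whose errors are related by $\phi_{-d}$. They inherit all the hypotheses. By induction, $r_i=r'_i$ for all $i<d$, and so $\boldsymbol\varepsilon_{-d}=\boldsymbol\varepsilon'_{-d}$.

*Step 2: the last errors differ by a linear form.* The difference $\varepsilon'_d-\varepsilon_d=f_d(\mathbf X)-f'_d(\mathbf X)$ is a function of $\mathbf X_{-d}$, and hence of $\boldsymbol\varepsilon_{-d}=\boldsymbol\varepsilon'_{-d}$. It thus equals its conditional expectation given this vector. Each of $\boldsymbol\varepsilon$ and $\boldsymbol\varepsilon'$ is centered Gaussian, so there are constants $c_l$ with

$$
\varepsilon'_d-\varepsilon_d
=\mathbb E[\varepsilon'_d\mid\boldsymbol\varepsilon'_{-d}]-\mathbb E[\varepsilon_d\mid\boldsymbol\varepsilon_{-d}]
=\sum_{l<d}c_l\,\varepsilon_l\qquad\text{almost surely.}
$$

By continuity and full support,

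$$
r'_d-r_d=f_d-f'_d=\sum_{l<d}c_l\,r_l\qquad\text{on }\mathbb R^d. \tag{2}
$$

*Step 3: the linear form vanishes.* Otherwise, let $k$ be the largest index with $c_k\ne0$. Both $\phi_k(e)=e_k$ and $\phi_d(e)=e_d+\sum_{l\le k}c_le_l$ depend on $e_k$, so (1) gives $k\leftrightarrow d\in B'$. As $G'$ is bow-free, $f'_d$ does not depend on $x_k$. Neither do $f_k$ and $r_1,\dots,r_{k-1}$, by the ordering. Hence the bracket in the following rearrangement of (2) does not depend on $x_k$:

$$
f_d(x)=c_kx_k+\Big[f'_d(x)-c_kf_k(x)+\sum_{l<k}c_l\,r_l(x)\Big].
$$

This contradicts (N). So all $c_l$ vanish, and $r'_d=r_d$. ∎

**Theorem 3.1** (restated)**.** *If $G$ and $G'$ are bow-free and $\mathbb P\in\tilde{\mathcal M}(G)\cap\tilde{\mathcal M}(G')$, then $G=G'$.*

*Proof.* Take representations $(G,f,\Sigma)$ and $(G',f',\Sigma')$ satisfying Assumption 3.1. Suppose $k\in\mathrm{Dep}(\phi_i)\cap\mathrm{Dep}(\phi_j)$ with $i\neq j$. Apply (RF) for the second representation with $(h,\Lambda)=(r^{-1},\Sigma)$ and $l=k$. Since $\sigma_{kk}>0$, the jointly Gaussian errors $\varepsilon'_i$ and $\varepsilon'_j$ are dependent, so $i\leftrightarrow j\in B'$. Thus (1) holds, and Theorem 3.2 gives $G=G'$. ∎

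The remaining proof is not used in either theorem.

**Proposition 3.1** (restated)**.** *Condition (RF) holds if and only if all entries of $\Sigma$ are nonzero. In that case a bow-free $G$ has all bidirected edges and no directed edges.*

*Proof.* If all entries are nonzero, the conclusion of (RF) always holds. Conversely, assume (RF). Choose a positive definite $\Lambda$ with no zero entry, such as $I+\mathbf 1\mathbf 1^\top$. Put $A=\Sigma^{1/2}\Lambda^{-1/2}$ and $h(e)=r^{-1}(Ae)$. Then $(h,\Lambda)\in\mathcal H(\mathbb P)$, and each $r_i(h(e))=(Ae)_i$ depends on at least one coordinate. The premise of (RF) therefore holds for all $i\neq j$. So $\varepsilon_i$ and $\varepsilon_j$ are dependent, which means $\sigma_{ij}\ne0$. All bidirected edges are then present, and bow-freeness excludes every directed edge. ∎
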